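# The Local Correlation between Two Hamiltonians with Common Disorder: a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two complex Hermitian Hamiltonians $H_a=H_{0a}+\varphi$, where $H_{01}$ and $H_{02}$ are arbitrary matrices of bounded norm. The disorder has a density $e^{-NF}$ with bounded Hessian of $F$, and $\varphi$ and $\nabla F(\varphi)$ are bounded with high probability. Neither unitary invariance nor independence of entries is assumed. We classify the joint statistics of the two spectra, on the scale of the level spacing, near a randomly chosen bulk energy. Let $A$ be the traceless part of $H_{02}-H_{01}$. If ${\rm tr}A^2\to\infty$, the spectra become independent. If ${\rm tr}A^2$ stays bounded, every limit is, after alignment, a mixture of determinantal processes indexed by Laguerre–Pólya functions. If also $\|A\|\to0$, only the one-parameter law of Dyson's Brownian motion survives. This proves a short-distance, energy-averaged form of the conjecture of Brézin and Zee for trace-class disorder. The long-distance form is false.

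---

Brézin and Zee [1] computed the smoothed correlation between the level densities of two Hamiltonians $H_a=H_{0a}+s_a\varphi$. For Gaussian matrices with spectra $[-a_1,a_1]$ and $[-a_2,a_2]$, their result can be written with Chebyshev polynomials as

$$
N^2\rho_c(\mu,\nu)=\frac{\sum_{k\ge1}k\,e^{-ku}\,T_k(\mu/a_1)\,T_k(\nu/a_2)}{\pi^2\sqrt{(a_1^2-\mu^2)(a_2^2-\nu^2)}}. \tag{1}
$$

Apart from the widths, the model enters through one number $u$, which plays the part of the time in a time-dependent matrix problem. They conjectured that this persists in the trace class, where $\varphi$ has density proportional to $e^{-N{\rm tr}V(\varphi)}$.

On the scale of the level spacing, a one-parameter law was predicted by Simons and Altshuler [2] and extended to non-Gaussian ensembles by supersymmetry [3]. Smolyarenko, Marchetti and Simons [4] later found a larger family of laws, for perturbations of arbitrary rank. These calculations use unitary invariance or a sigma model.

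In this paper we allow $H_{01}$ and $H_{02}$ to be arbitrary, and the disorder to belong to a class containing the trace class and smooth Wigner matrices. We show that this larger family, together with independence, exhausts the possibilities. We also find the exact threshold between the two.

Let us compare this with the closest rigorous work. Two-time universality is known when $H_2-H_1$ is an independent Gaussian matrix [6]. For Wigner disorder, decorrelation of gaps was proved in [7] for perturbations much larger than the threshold. Orthogonality of eigenvectors was proved in [8] for ${\rm tr}A^2\ge N^\epsilon$. For invariant disorder added to a fixed matrix, [9] treats a single spectrum. All these proofs rest on a local law. None is available in our generality, and we use none.

We begin with definitions. Dividing by $s_a$, assumed bounded away from zero, we take $s_a=1$. Shifting $H_2$, we take $A=H_2-H_1$ traceless. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Our only hypothesis is the following, with $L$ independent of $N$.

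**(H)** *$A$ is deterministic and $\|A\|\le L$. The $N\times N$ Hermitian matrix $H_1$ has density proportional to $e^{-NF}$, where $F\in C^2$ and $|\nabla^2F(X,X)|\le L\|X\|_2^2$ everywhere. With probability tending to one, $\|H_1\|\le L$ and $\|\nabla F(H_1)\|\le L$.*

Let $(\lambda_j,\psi_j)$ and $(\mu_k,\chi_k)$ be the eigenpairs of $H_1$ and $H_2$, in increasing order. Choose $E$ uniformly in a fixed interval $I$, independently of $H_1$. Put
$$\hat H_a=N(H_a-E),\qquad \hat A=NA,\qquad x_j=N(\lambda_j-E),\qquad y_k=N(\mu_k-E).$$
Let $\iota$ be the label of the first level of $H_1$ above $E$.

Lemma 5 shows that, along subsequences, $\{x_j\}$ converges to a sine process of random density $\rho\ge0$. We work along such a subsequence. Let $\rho_N=\#\{j:|x_j|\le R_N\}/2R_N$, with $R_N\to\infty$ so slowly that $\rho_N$ converges to $\rho$ jointly with the process. Fix $\rho_0>0$ with $\mathbb P(\rho=\rho_0)=0<\mathbb P(\rho>\rho_0)$. We call $\{\rho_N>\rho_0\}$ the *bulk*. It omits asymptotically at most a fraction $\rho_0|I|$ of the levels.

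Let $\mathcal O_K$ be the $\sigma$-field generated by $E$ and by the eigenvalues and eigenprojections of $H_1$ with $|x_j|>K$. A random energy $E'$ is *admissible* if it is a function of independent randomness and of $\mathcal O_{K_N}$, for some $K_N\to\infty$. Thus $E'$ may follow the drift of the spectrum, but may not depend on the levels being observed. We study the pair
$$\xi_N=\{N\rho_N(\lambda_j-E)\},\qquad \xi_N'=\{N\rho_N(\mu_k-E')\}.$$

A *Laguerre–Pólya function* is a nonzero locally uniform limit of real polynomials with real zeros:
$$\Phi(t)=Ct^m e^{\gamma t-ut^2}\prod_\alpha(1+b_\alpha t)e^{-b_\alpha t},\qquad u\ge0,\quad \sum b_\alpha^2<\infty .$$
We call $Ce^{\gamma t}$ *trivial*, and in that case let $\mathsf P_\Phi$ be the law of a sine process and its translate by $\gamma/\pi$. Otherwise $\mathsf P_\Phi$ is the determinantal process on two lines whose diagonal blocks are the sine kernel and whose other blocks are

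$$
\mathcal K_{12}(x,y)=-\frac12\int_{|k|>1}\frac{e^{i\pi k(x-y)}}{\Phi(-ik)}\,dk,\qquad
\mathcal K_{21}(y,x)=\frac12\int_{|k|<1}e^{i\pi k(y-x)}\,\Phi(-ik)\,dk. \tag{2}
$$

The first integral is taken in $L^2$. These are, in our notation, the laws found in [4]. A linear $\Phi$ gives the bead process [10], and $e^{-ut^2}$ gives Dyson's sine process at two times.

**Theorem.** *Assume* (H), *and condition on the bulk.*

(a) *If $\|A\|_2\to\infty$, then for every admissible $E'$ the two components of every limit of $(\xi_N,\xi_N')$ are independent.*

(b) *If $\|A\|_2$ is bounded, there is an admissible $E'$, with $N(E'-\mu_\iota)$ tight, such that $(\xi_N,\xi'_N)$ is tight and every limit is a mixture $\int\mathsf P_\Phi\,d\varpi(\Phi)$. If $\liminf\|A\|_2>0$, then $\varpi$-almost every $\Phi$ is nontrivial.*

(c) *If in* (b) *also $\|A\|\to0$, then $\varpi$-almost every $\Phi$ has the form $Ce^{\gamma t-ut^2}$.*

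No $\mathsf P_\Phi$ is a product measure, and a pair of independent sine processes is ergodic. So the limits in (b) are never independent, and the threshold is exact. We do not compute $\varpi$ for general $H_{01}$.

For clarity we treat first a perturbation that is rotated at random. The general problem will then be reduced to this one. Let $a$ be a real diagonal $n\times n$ matrix with ${\rm tr}\,a$ and $\|a\|_2$ bounded, and let $U$ be Haar unitary. Put
$$Y=nUaU^*,\qquad D(g)=\det(1+{\rm diag}(g)Y),\quad g\in\mathbb C^n .$$
Write $g^{(n)}\Rightarrow(g,\varsigma)$ if $g^{(n)}\to g$ in $\ell^2$ and $\sum_jg_j^{(n)}\to\varsigma$.

**Lemma 1.** *If $g^{(n)}$ and $\tilde g^{(n)}$ have the same limit $(g,\varsigma)$, then $D(g^{(n)})$ is bounded in $L^2$, and $D(g^{(n)})-D(\tilde g^{(n)})\to0$ in $L^2$.*

*Proof.* We use Zirnbauer's fermionic colour–flavour transformation with two flavours [11]. Applied to the determinants of $\begin{pmatrix}g^{-1}&U\\U^*&-(na)^{-1}\end{pmatrix}$ and its analogue for $g'$, it gives

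$$
\mathbb E\,D(g)D(g')=c_n\int_{\mathbb C^{2\times2}}\prod_j\det(1+\tau\Gamma_jZ)\prod_\alpha\det(1+a_\alpha Z^*/\tau)\,\frac{dZ}{\det(1+Z^*Z/n)^{n+4}} . \tag{3}
$$

Here $\Gamma_j={\rm diag}(g_j,g_j')$, and the normalization $c_n$ tends to $\pi^{-4}$. The number $\tau>0$ is arbitrary, by invariance under $Z\to e^{i\theta}Z$.

Suppose $g$ and $g'$ converge in the sense $\Rightarrow$. Choose $\tau\ge2\|a\|_2$. Then choose weights $\theta_j$, equal to one except for finitely many small ones, such that $\tau^2\sum\theta_j^2\|\Gamma_j\|^2\le1/4$ for large $n$. It follows that
$$\sum_j\theta_j^2(1+\tau\Gamma_jZ)^*(1+\tau\Gamma_jZ)\le n+C+\tfrac12Z^*Z .$$
By concavity of $\log\det$, the first product in (3) is at most $C\det(1+Z^*Z/2n)^{n/2}$ in modulus. The same bound holds for the second. For $s\ge0$,
$$(1+s/2n)^n(1+s/n)^{-n-4}\le e^{-\min(s,n)/4}(1+s/n)^{-4}\le C(1+s)^{-4}.$$
So the integrand is dominated by the integrable function $C\det(1+Z^*Z)^{-4}$.

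For fixed $Z$, the first product has a limit that depends only on the limits of $g$ and $g'$. Since $\overline{D(g)}=D(\bar g)$, expanding the square proves the lemma. ∎

Let $\xi$ be the sine process of density one, and let $s(z)=\lim_R\sum_{x\in\xi,|x|<R}(x-z)^{-1}$. Almost surely $s(i\eta)\to i\pi$ as $\eta\to\infty$.

**Proposition 2.** *Let $x_1,\dots,x_n$ be random, ordered by modulus and independent of $U$. Suppose that $\det(1+ta)\to\Psi(t)$ and that, for a real constant $c$,*

$$
\Big(\{x_j\},\ \sum_j\frac1{x_j-i}\Big)\to\big(\xi,\ c+s(i)\big)\quad\text{in law}. \tag{4}
$$

*Then the spectra of ${\rm diag}(x)$ and ${\rm diag}(x)+Y$ converge jointly to $\mathsf P_\Phi$, with $\Phi(t)=\Psi(c+\pi t)$. The law $\mathsf P_\Phi$ is continuous in $\Phi$.*

*Write the $j$-th diagonal entry of $({\rm diag}(x)+Y-z)^{-1}$ as $(x_j-z+\sigma_j(z))^{-1}$. For fixed $j$, as $n\to\infty$ and then $\eta\to\infty$,*

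$$
\sigma_j(i\eta)-\sum_\alpha\frac{a_\alpha\, n|U_{j\alpha}|^2}{1+(c+i\pi)a_\alpha}\to0\quad\text{in probability}, \tag{5}
$$

*and the sum is tight. If $\Psi=1$, then $\sigma_j(z)\to0$ for every nonreal $z$.*

*Proof.* Realize (4) almost surely and condition on the $x_j$. Put $g_j(z)=1/(x_j-z)$. Since $\|g(i)\|_2^2={\rm Im}\sum g_j(i)$, the resolvent identity gives $g(z)\Rightarrow(g_\infty(z),c+s(z))$, locally uniformly off $\xi$. The perturbed eigenvalues are the zeros of $D(g(z))\prod(x_j-z)$.

Any limit $(g,\varsigma)$ can be approximated in $\ell^2$ by finitely supported vectors with sum $\varsigma$. For such a vector, $D$ is a polynomial in a fixed corner of $Y$. By the theorem of Olshanski and Vershik [12], these corners converge to the law with characteristic function $X\mapsto\det\Psi(-iX)^{-1}$. Lemma 1 therefore gives convergence of the finite-dimensional laws of $D(g(z))$, to a limit depending only on $(\xi,c,\Psi)$. Its $L^2$ bound, used on circles avoiding $\xi$, gives tightness as meromorphic functions.

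As $\eta\to\infty$, $(g_\infty(i\eta),c+s(i\eta))\to(0,\varsigma)$, where $\varsigma=c+i\pi$. This is also the limit of the constant vector $\varsigma/n$. By Lemma 1, $D(g(i\eta))$ approaches $\Psi(\varsigma)\ne0$. The limit function is thus not identically zero, and Hurwitz's theorem gives convergence of the zeros.

Next, $D$ is affine in $g_j$, and $\sigma_j=\partial_{g_j}D/D|_{g_j=0}$. The same comparison with $\varsigma/n$ gives (5). The sum in (5) has bounded mean and variance. If $\Psi=1$, the corners tend to zero, so $D\to1$ and $\sigma_j\to0$.

Convergence holds along every sequence $a$ with limit $\Psi$. A diagonal argument then shows that the limit law is continuous in $\Psi$. It remains to identify it.

Let $\mathcal U={\rm diag}(e^{2\pi i\tilde x_j/n})$ consist of the eigenvalues of a Haar unitary matrix, with $n$ odd, and put
$$\tilde g_j(z)=\frac cn+\frac\pi n\cot\frac{\pi(\tilde x_j-z)}n .$$
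The points $\tilde x_j$ and the sums $\sum_j\tilde g_j(z)$ converge jointly to $\xi$ and $c+s(z)$ [13]. So $\tilde g$ has the same limit as $g$. Multiplying by $\mathcal U-e^{2\pi iz/n}$ shows that the zeros now correspond to the eigenvalues of $\mathcal US$, where
$$S=U(1+\varsigma a)(1+\bar\varsigma a)^{-1}U^*.$$

Suppose first that $\Phi(t)\propto\prod_{\alpha=1}^r(\cos\delta_\alpha+t\sin\delta_\alpha)$, with $r\ge2$, $\delta_\alpha\in(0,\pi)$ and $\cos\delta_\alpha\ne0$. In the spirit of [14], take $S$ to be a product of independent factors $1+(e^{2i\vartheta_\alpha}-1)v_\alpha v_\alpha^*$. Here $v_\alpha$ is a uniform unit vector, and $\vartheta_\alpha$ has density proportional to $\sin^{n-1}\vartheta\;e^{-n\vartheta\cot\delta_\alpha}$ on $(0,\pi)$. Then $\vartheta_\alpha\to\delta_\alpha$ and the $v_\alpha$ become orthogonal, so the corresponding $a$ has the required limit.

Index the characters of $U(n)$ by their shifted highest weights $\ell_1>\dots>\ell_n$, the trivial one being $\{|\ell|<n/2\}$. By Weyl's formula the normalized character of one factor is
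$$\frac{(n-1)!}{(2i\sin\vartheta)^{n-1}}\sum_j\frac{e^{2i\ell_j\vartheta}}{\prod_{k\ne j}(\ell_j-\ell_k)} .$$
Integrate over $\vartheta$ and use partial fractions. The mean normalized character of $S$ is then a constant times $\prod_j\Phi(-2i\ell_j/n)^{-1}$.

Put $e_\ell(x)=n^{-1/2}e^{2\pi i\ell x/n}$. By Cauchy–Binet, the joint density of the two spectra is proportional to
$$\det[\overline{e_\ell(x_j)}]_{|\ell|<n/2}\;\det\Big[\sum_{\ell\in\mathbb Z}\frac{e_\ell(x_j)\overline{e_\ell(y_k)}}{\Phi(-2i\ell/n)}\Big]\;\det[e_\ell(y_k)]_{|\ell|<n/2}.$$
The Eynard–Mehta theorem [15] applies with a diagonal Gram matrix. It gives (2) with Riemann sums over $k=2\ell/n$, and these converge locally uniformly.

Such polynomials are dense in the Laguerre–Pólya class. The function $|\Phi(-ik)|^2$ is a power series in $k^2$ with nonnegative coefficients. Along a sequence with nontrivial limit it is therefore bounded below by a fixed multiple of $k^2$ on $|k|\ge1$. So $\mathcal K_{12}$ converges in $L^2$, and the correlation functions converge locally in $L^1$. This proves (2) in general. For trivial $\Psi$, take $Y$ scalar. ∎

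We now turn to general distributions. From here on $x_j$ again denotes the levels of $\hat H_1$. As in Wegner estimates [16], we use the smoothness of one column of the matrix.

**Lemma 3.** *Let $q=e^{-v}$ be bounded on $\mathbb R^d$, with $\|\nabla^2v\|\le\kappa$. Let $p$ be a real polynomial of degree at most two with $\int p^2q=1$. Then*

(i) *$\int|\nabla p|^2q\le2\kappa$;*

(ii) *$p^2q$ gives mass at most $(C\epsilon)^d$ to any ball of radius $\epsilon\sqrt{d/\kappa}$, with $C$ absolute.*

*Proof.* (i) We may add $\epsilon|y|^2$ to $v$ and let $\epsilon\to0$ at the end. Put $\mathcal L=\Delta-\nabla v\cdot\nabla$, and use norms in $L^2(q)$. Integration by parts and Bochner's identity give
$$\|\nabla f\|^4\le\|f\|^2\|\mathcal Lf\|^2\le\|f\|^2\big(\|\nabla^2f\|^2+\kappa\|\nabla f\|^2\big).$$
For affine $f$ this says $\|\nabla f\|^2\le\kappa\|f\|^2$. Applied to the partial derivatives of $p$, it gives $\|\nabla^2p\|^2\le\kappa\|\nabla p\|^2$. Now take $f=p$.

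(ii) Let $R=\sqrt{d/\kappa}$. On half of the ball of radius $R$ about any point $y$, we have $q\ge e^{-d/2}q(y)$. On each ray from $y$, the mean of $p^2$ over distances in $[R/2,R]$ is at least $c\,p(y)^2$. Hence $p(y)^2q(y)\le C^d/{\rm vol}(B_R)$. ∎

The proof of (ii) does not use boundedness of $q$. It shows in particular that the density in (H) is bounded.

Put $A_{jk}=\langle\psi_j,A\psi_k\rangle$, $w_j=A\psi_j-A_{jj}\psi_j$ and $e_j=x_j+\hat A_{jj}$. Note that $\sum|w_j|^2\le\|A\|_2^2$. Let $\nu_j$ be the spectral measure of $\hat H_2$ at $\psi_j$. If $\hat H_2'$ is the compression of $\hat H_2$ to $\psi_j^\perp$, then

$$
G_j(z):=\int\frac{d\nu_j(y)}{y-z}=\frac1{e_j-z-\Sigma_j(z)},\qquad \Sigma_j(z)=N^2\langle w_j,(\hat H_2'-z)^{-1}w_j\rangle. \tag{6}
$$

**Lemma 4.** *For every deterministic Hermitian $A$ and every $m\ge1$, with $C=C(L)$,*

$$
\mathbb E\sum_{|j-k|\ge m}\frac{|A_{jk}|^2}{(\lambda_j-\lambda_k)^2}\le\frac{CN}m\|A\|_2^2, \tag{7}
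$$

$$
\mathbb E\sum_{|j-k|\ge m}|\langle\psi_j,\chi_k\rangle|^2\le\frac{CN}m\|A\|_2^2. \tag{8}
$$

*For $m\ge2$ and $2\le j<N-m$ there are random variables $\Omega_{j,m}$, depending only on $H_1$, such that*

$$
|\Sigma_j(z)|\le2\Omega_{j,m}\,{\rm Im}\,z\quad\text{if } |y_k-{\rm Re}\,z|\le{\rm Im}\,z\ \text{ for } j-1\le k\le j+m+1. \tag{9}
$$

*They satisfy $\mathbb E\sum_j\Omega_{j,m}\le CN\|A\|_2^2/m$. The expected number of $j$ with $\Omega_{j,m}>CN|w_j|^2/m$ is at most $4^{-m}N$.*

*Proof.* Pick an eigenpair $(\lambda,\psi)=(\lambda_j,\psi_j)$ uniformly, and condition on it but not on its label. Then $w=w_j$ is fixed. By Weyl's formula, the restriction $H'$ of $H_1$ to $\psi^\perp$ has density proportional to

$$
\det(H'-\lambda)^2\,e^{-NF(\lambda\psi\psi^*+H')}. \tag{10}
$$

If $w=0$ there is nothing to estimate. Otherwise take $f=w/|w|$ as first basis vector and write $H'=\begin{pmatrix}\alpha&b^*\\b&H''\end{pmatrix}$. Given $H''$, the pair $(\alpha,b)$ has density $p^2q$ as in Lemma 3, with $\kappa=2LN$ and
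$$p=\alpha-\lambda-b^*(H''-\lambda)^{-1}b .$$
We have
$$\sum_{k\ne j}\frac{|A_{jk}|^2}{(\lambda_k-\lambda)^2}=|w|^2\,\frac{1+|(H''-\lambda)^{-1}b|^2}{p^2}\le|w|^2\frac{|\nabla p|^2}{p^2}.$$
Lemma 3(i) gives (7) for $m=1$.

Next let $\Pi$ project on the first $m\ge2$ eigenvalues $\omega$ of $H''$ above $\lambda$. For $k\ge j+m+2$, interlacing puts them all below $\lambda_k$. The eigenvector equation gives
$$|\langle\Pi b,\psi_k\rangle|=|\langle f,\psi_k\rangle|\sum_\omega\frac{|b_\omega|^2}{\lambda_k-\omega}\ge\frac{|\langle f,\psi_k\rangle|\,|\Pi b|^2}{\lambda_k-\lambda}.$$
By Bessel's inequality, these $k$ contribute at most $|w|^2/|\Pi b|^2$ to (7). Lemma 3(ii), in dimension $2m$ with the other coordinates fixed, gives $\mathbb E|\Pi b|^{-2}\le CN/m$. Levels below $\lambda$ are treated in the same way. This proves (7).

Each matrix $H_1+sA$ obeys the same Hessian bound. Almost surely its spectrum is simple for all $s\in[0,1]$. Put $\mathcal N_s=\sum_je^{i\theta j}\psi_j(s)\psi_j(s)^*$. First-order perturbation theory and (7) give
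$$\mathbb E\|\partial_s\mathcal N_s\|_2^2=\mathbb E\sum_{j\ne k}\frac{|e^{i\theta j}-e^{i\theta k}|^2\,|A_{jk}(s)|^2}{(\lambda_j(s)-\lambda_k(s))^2}\le CN\theta\|A\|_2^2 .$$
The same bound then holds for the mean of
$$\|\mathcal N_1-\mathcal N_0\|_2^2=\sum_{j,k}|e^{i\theta j}-e^{i\theta k}|^2|\langle\psi_j,\chi_k\rangle|^2 .$$
Averaging over $\theta\in[0,2/m]$ proves (8).

Finally let $b_2$ and $H_2''$ be the blocks of $H_2$ corresponding to $b$ and $H''$. They differ from these by fixed amounts. Let $l\in\{j-2,j-1\}$ be the number of eigenvalues of $H''$ below $\lambda$. Let $\Pi_2$ project on the eigenvalues of $H_2''$ with labels $l+1,\dots,l+m$. These lie in $[\mu_{j-1},\mu_{j+m+1}]$. In unscaled units, Schur's formula gives
$$|\langle f,(H_2'-z)^{-1}f\rangle|\le\big({\rm Im}\,b_2^*(H_2''-z)^{-1}b_2\big)^{-1}.$$
So (9) holds with $\Omega_{j,m}=|w|^2/|\Pi_2b_2|^2$. Both estimates on $\Omega_{j,m}$ follow from Lemma 3(ii). ∎

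Let $W=\{j:|x_j|\le K\}$ and $n=|W|$. Let $P$ be the corresponding spectral projection, and let $h$ be the restriction of $\hat H_1$ to its range. Both $n$ and $P$ are $\mathcal O_K$-measurable. Conditioning on the exterior of a window is a standard device for log-gases [17]. Here we also obtain the local rotational invariance postulated in the theory of thermalization [18].

**Lemma 5.** *Every subsequence has a further one along which $\{x_j\}$ converges to a sine process of random density $\rho\ge0$, and the following hold.*

(i) *For each integer $K$, the law of $h$ given $\mathcal O_K$ is, in probability, at total variation distance $o(1)$ from a unitarily invariant law.*

(ii) *In the bulk, the law of $\xi_N$ given $\mathcal O_K$ tends in probability to that of $\xi$, as $N\to\infty$ and then $K\to\infty$.*

(iii) *The expected fraction of levels in $I$ tends to $|I|\,\mathbb E\rho$.*

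*Proof.* Given $\mathcal O_K$, the density of $h$ on $\{\|h\|<K\}$ is proportional to $e^{-NF}\prod_{j\notin W}\det(1-h/x_j)^2$. By Taylor's formula, $NF={\rm const}+{\rm tr}Bh+O(nK^2/N)$, where $B$ is the compression of $\nabla F$ at $h=0$. Since $\mathbb En\le CK$, the density is, up to a factor $1+o(1)$, proportional to

$$
e^{-{\rm tr}(B+2\varsigma_K)h}\det\mathcal W(h),\qquad \mathcal W(t)=\prod_{|x_j|>K}(1-t/x_j)^2e^{2t/x_j},\qquad \varsigma_K=\sum_{|x_j|>K}\frac1{x_j}. \tag{11}
$$

Give each level the mark $\beta_j=\langle\psi_j,\nabla F(H_1)\psi_j\rangle$. The marks and $B$ are bounded by (H). The sum $\sum_j1/x_j$ is tight, by the weak $L^1$ bound for Stieltjes transforms. Averaging over $E$ gives $\mathbb E\sum_{|x_j|>R}x_j^{-2}\le C/R$.

We may therefore pass to a limit, for all integers $K$ at once. We obtain a stationary marked process, jointly stationary with the Herglotz function $\mathcal S(z)=\lim\sum(x_j-z)^{-1}$. Condition on the exterior points, $n$, $\varsigma_K$ and the spectrum of $B$. The interior points are then the eigenvalues of a matrix with law (11), and their marks are the diagonal entries of $B$ in its eigenbasis. When the process is nonempty, the ergodic theorem gives it a density $\rho>0$. We work on this event.

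*The matrix $B$ is scalar.* Given the eigenvalues, the eigenbasis has density proportional to $e^{-\sum x_j\beta_j}$ with respect to Haar measure. Exchange two eigenvectors with $x_j<x_k$. This shows that the mean of $\beta_j-\beta_k$ is a positively weighted average of
$$(\beta_j-\beta_k)\sinh\tfrac12(x_k-x_j)(\beta_j-\beta_k).$$
So it is nonnegative, and positive unless $B$ is scalar. Now consider the conditional mean, given all the points, of the mark of the first point above $t$. It is a bounded, monotone, stationary function of $t$, hence constant. Thus $B$ is a scalar $\beta$, the same for all $K$. This proves (i).

*The number $\theta_K=\beta+2\varsigma_K$ converges.* As in [19], $(\mathcal S(iK)+i)^{-1}$ is the Poisson average of a bounded stationary process with negative imaginary part. By the ergodic theorem it has a nonzero limit, so $\mathcal S(iK)$ converges. Moreover
$${\rm Re}\,\mathcal S(iK)-\varsigma_K=K^{-1}\sum_j\phi(x_j/K),\qquad \phi(t)=\frac t{1+t^2}-\frac{1_{|t|>1}}t .$$
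This tends to $\rho\int\phi=0$. So $\theta_K$ has an almost sure limit $\theta_\infty$, through real $K$.

*The limit is zero.* Take a smooth even function $f\ge0$ supported in $[-\frac12,\frac12]$, and put $f_j=f(x_j/K)$. Integration by parts in (11) shows that
$$\frac1K\Big[\sum_{j\in W}\frac{f'(x_j/K)}K+\sum_{j\ne k\in W}\frac{f_j-f_k}{x_j-x_k}+\sum_{j\in W}f_j\Big(\frac{\mathcal W'}{\mathcal W}(x_j)-\theta_K\Big)\Big]$$
has conditional mean zero. It converges almost surely to $-\rho\theta_\infty\int f$, since the other terms converge to integrals that vanish by parity. It is bounded by $C(1+n/K+|\theta_K|+K\sum_{|x_j|>K}x_j^{-2})^2$, which converges and is fixed by the conditioning. Restrict to the event that this bound is at most $M$, multiply by ${\rm sgn}\,\theta_K$, and let $K\to\infty$. Since $M$ is arbitrary, $\theta_\infty=0$.

Consequently $\sum1/x_j$ converges in principal value. The interior points form the orthogonal polynomial ensemble on $[-K,K]$ with weight $\lim_R\prod_{K<|x_j|\le R}(1-t/x_j)^2$. Kuijlaars and Miña-Díaz [20] proved that these ensembles converge to the sine process as $K\to\infty$, for every simple configuration with $x_j/j\to1$ and a convergent principal value sum. After scaling by $\rho$, this gives (ii) and identifies the limit.

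For (iii), average (7) over a GUE matrix $A$. This gives $\mathbb E\sum_{j\ne k}(x_j-x_k)^{-2}\le CN$. So the number of $x_j$ in a unit interval is bounded in $L^2$, and its mean passes to the limit. ∎

Lemma 4 says that a small perturbation spreads an eigenvector over few levels. We also need the converse.

**Lemma 6.** (i) *If $\|A\|_2\to\infty$, then for fixed $r,\epsilon>0$ the expected number of $j$ with $\sup_y\nu_j([y-r,y+r])\ge\epsilon$ is $o(N)$.*

(ii) *If $\liminf\|A\|_2>0$, the expected fraction of $j$ with $\max_k|\langle\psi_j,\chi_k\rangle|^2\ge1-\delta$ tends to zero as $N\to\infty$ and then $\delta\to0$.*

*Proof.* Put $E=0$, and work on the event in (H). Let $M$ be a Hermitian matrix of size $N'\in\{N-1,N\}$, and let $f$ be a fixed unit vector. Let $v$ be an eigenvector of $M$, selected by a rule that depends only on the spectrum. Write $v=v_0\cos\theta+f\sin\theta$ with $v_0\perp f$. Then $M=R_\theta M_0R_\theta^*$, where $R_\theta$ is the rotation in the plane of $v_0$ and $f$ that takes $v_0$ to $v$.

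Lebesgue measure disintegrates along the curves $\theta\mapsto R_\theta M_0R_\theta^*$ with weight $|\sin\theta|\cos^{2N'-3}\theta$. The first two derivatives of such a curve have bounded rank and norm. So $NF$ has second derivative $O(N)$ on every curve that meets the event in (H).

For $|\theta|\le2N^{-1/2}$, the densities used below therefore have the form $|\theta|\,e^{b\theta+O(1)}p(\theta)^2$, where $p$ is a trigonometric polynomial of bounded degree. Compare with the interval $\pm[\theta_1/2,\theta_1]$ on which $b\theta\ge0$. On each curve we get

$$
{\rm mass}\{|\theta|\le\theta_0\}\le C(\theta_0/\theta_1)^2\,{\rm mass}\{|\theta|\le\theta_1\},\qquad \theta_0\le\theta_1\le2N^{-1/2}. \tag{12}
$$

First take $M=H_1$, $v=\psi_j$ and $p=1$. Let $f=f_\alpha$ be an eigenvector of $A$, with eigenvalue $A_\alpha$. By (12), $|\langle f_\alpha,\psi_j\rangle|\le\epsilon N^{-1/2}$ has probability at most $C\epsilon^2$. Also
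$$|w_j|^2=\tfrac12\sum_{\alpha,\alpha'}(A_\alpha-A_{\alpha'})^2|\langle f_\alpha,\psi_j\rangle|^2|\langle f_{\alpha'},\psi_j\rangle|^2,\qquad \tfrac12\sum_{\alpha,\alpha'}(A_\alpha-A_{\alpha'})^2=N\|A\|_2^2 .$$
Markov's inequality gives

$$
\mathbb P\big(N|w_j|^2<\tfrac12\epsilon^4\|A\|_2^2\big)\le C\epsilon^2+o(1). \tag{13}
$$

Next condition on an eigenpair as in (10). Take $M=H_2'$ and $f=w_j/|w_j|$, and let $p$ be the determinant in (10). For an integer $m$, let $\omega$ be the first eigenvalue of $\hat H_2'$ above $m$. Let $v$ be its eigenvector, and put $t=N|\langle v,w_j\rangle|$. We claim that for fixed $t_0\le\tau\le\eta$, $\eta\ge1$ and $\epsilon\le1$,

$$
\mathbb E\,\#\{(j,m):N|w_j|^2\ge\tau^2,\ t\le t_0,\ \eta\,{\rm Im}\,G_j(m+i\eta)\ge\epsilon\}\le\frac{CN\,t_0^2\,\eta}{\tau^2\epsilon^2}. \tag{14}
$$

Along a curve, $t=N|w_j||\sin\theta|$. With $z=m+i\eta$,
$$1/G_j(z)=e_j-z-\Sigma^0(z)\cos^2\theta-t^2/(\omega-z),$$
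where $\Sigma^0$ does not depend on $\theta$. Suppose one point of the curve is counted in (14). There $|1/G_j|\le\eta/\epsilon$, and hence $|\Sigma^0|\le CN$. On the whole arc $t\le\tau$ we have $\sin^2\theta\le1/N$, so $|1/G_j|\le C\eta/\epsilon$. On this arc, therefore, ${\rm Im}\,G_j\ge\eta|G_j|^2\ge c\epsilon^2/\eta$. Now (14) follows from (12) and the bound $\sum_m{\rm Im}\,G_j(m+i\eta)\le C$.

(i) Suppose $\nu_j([y-r,y+r])\ge\epsilon$. Put $m=\lfloor y-r\rfloor$ and take $R\ge4r+2$. If $[m,m+R]$ contains only one level $y_k$, that level is followed by a gap of at least $R/2$. There are at most $CN/R$ such levels, and each accounts for at most $1/\epsilon$ labels $j$.

Otherwise $\omega\in[m,m+R]$, by interlacing. Then
$$t^2/2R\le{\rm Im}\,\Sigma_j(m+iR)\le|G_j(m+iR)|^{-1}\le2R/\epsilon,$$
and $\eta\,{\rm Im}\,G_j(m+i\eta)\ge\epsilon/2$ for all $\eta\ge R$. Use (13), and (14) with $\tau=\eta$. Let $N\to\infty$, then $\eta\to\infty$, then $R\to\infty$.

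(ii) Discard the at most $CN/R$ levels $y_k$ followed by a gap larger than $R\ge1$. For the others put $m=\lfloor y_k\rfloor$. Since $|\langle\psi_j,\chi_k\rangle|^{-2}=1+\Sigma_j'(y_k)$, an overlap of at least $1-\delta$ forces $t^2\le2\delta R^2$ and ${\rm Im}\,G_j(m+i)\ge1/4$. Use (13), and (14) with $\eta=1$ and $\tau$ small. ∎

We can now prove the theorem. For nonnegative $X_j$ depending only on $H_1$, averaging over $E$ gives

$$
\mathbb E\sum_{j\in W}X_j\le\frac{CK}N\,\mathbb E\sum_jX_j . \tag{15}
$$

In the bulk $x_\iota$ is tight. By (15), a set of labels of small expected density therefore contains $\iota$ with small probability.

**Proof of (a).** Fix $K$. Resample $h$ independently given $\mathcal O_K$, keeping $E'$, and let $\tilde\xi'_N$ be the new second process. The trace of $(\hat H_2-z)^{-1}$ changes by at most
$$2K\sqrt n\,\|P(\hat H_2-z)^{-1}\|_2\,/\,{\rm Im}\,z .$$
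For fixed ${\rm Im}\,z$, this tends to zero in probability, uniformly in ${\rm Re}\,z$, by Lemma 6(i) and (15). The two counting functions differ by at most $n$. It follows that smooth compactly supported linear statistics of $\xi'_N$ and $\tilde\xi_N'$ differ by $o(1)$.

For bounded Lipschitz functions $f,f'$ of finitely many such statistics,
$$\mathbb E\,f(\xi_N)f'(\xi_N')=\mathbb E\,f(\xi_N)f'(\tilde\xi_N')+o(1)=\mathbb E\big[\mathbb E[f(\xi_N)|\mathcal O_K]\,f'(\xi_N')\big]+o(1).$$
Let $K\to\infty$ and use Lemma 5(ii). ∎

**Proof of (b).** Since $\rho_N$ is tight, we may assume in the estimates that it is also bounded above. Let $K=K_N\to\infty$ so slowly that $K=o(R_N)$ and Lemma 5(i) still holds. We also require that, with probability tending to one, the levels in $[-2K,2K]$ can be coupled to the limit process within $K^{-2}$ each. The rigidity of the sine process then gives $n\sim2\rho K$, and $(x_j-x_k)^2\le C((j-k)^2+K)$ on $W$.

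By Schur's formula, $P(\hat H_2-z)^{-1}P=(h+T(z)-z)^{-1}$, where
$$T(z)=P\hat AP-P\hat AP^\perp(P^\perp\hat H_2P^\perp-z)^{-1}P^\perp\hat AP$$
is $\mathcal O_K$-measurable. Our aim is to replace $T(z)$ by a constant matrix to which Proposition 2 applies. Put $\gamma=n^{-1}{\rm tr}P\hat A$.

*Step 1: first-order estimates.* By (7) and (15), $\sum_{j\ne k\in W}|\hat A_{jk}|^2=O(K^2)$ in probability. In a Haar-distributed basis, the diagonal of a traceless matrix carries on average the fraction $1/(n+1)$ of its squared norm. Lemma 5(i) therefore gives, in probability,

$$
\|P\hat AP-\gamma\|_2=O(K),\qquad \sum_{j\in W}(\hat A_{jj}-\gamma)^2=O(K). \tag{16}
$$

Next, $y_j-e_j$ is tight for a uniformly chosen label $j$. Indeed, by Lemma 4, for large fixed $m$ most labels have $\Omega_{j,m}\le1$, and have half the mass of $\nu_j$ on the levels $|k-j|<m$. For these labels take $\eta=y_{j+m+1}-y_{j-m}$ and $z=y_j+i\eta$. Then $|G_j(z)|\ge1/4\eta$, so (6) and (9) give $|e_j-y_j|\le6\eta$. Finally $\eta$ is tight, because its sum over $j$ is at most $CmN$.

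*Step 2: a bound on $T$.* Now put $\eta=MK$ and $m=\lceil\sqrt MK\rceil$. With probability tending to one as $N\to\infty$ and then $M\to\infty$,
$$\|P\hat AP-\gamma\|_2\le\sqrt MK,\qquad |y_\iota-e_\iota|\le K,\qquad y_{\iota+2m}-y_{\iota-2m}\le\eta/2 .$$
Then (9) applies at $z=e_j+i\eta$ for every $j\in W$, and gives
$$\int\frac{(y-e_j)^2}{(y-e_j)^2+\eta^2}\,d\nu_j={\rm Re}\,\frac{\Sigma_j}{i\eta+\Sigma_j}\le2\Omega_{j,m}.$$
Put $\Delta=(\hat H_2-\gamma-i\eta)^{-1}(\hat A-\gamma)P$. We obtain
$$\|\Delta\|_2^2=\sum_{j\in W}\int\frac{(y-\gamma-x_j)^2}{(y-\gamma)^2+\eta^2}\,d\nu_j\le12\sum_{j\in W}\Omega_{j,m}+\frac2M .$$
The last sum has mean $O(M^{-1/2})$, so we may assume $\|\Delta\|_2\le1/2$.

At $z=\gamma+i\eta$, block inversion gives
$$T-\gamma=(h-i\eta)P\Delta(1-P\Delta)^{-1},\qquad -{\rm Im}\,T=\eta J^*J,\qquad J=P^\perp\Delta(1-P\Delta)^{-1}.$$
Thus $\Theta(\zeta)=(T(\gamma+\zeta)-\gamma)/\eta$ satisfies $\|\Theta(i\eta)\|_2\le2$ and $-{\rm tr\,Im}\,\Theta(i\eta)\le1$.

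We pass to the real axis by an argument of de Branges [21]. Since ${\rm Im}\,\Theta\le0$, the function $\log|\det(1+i\Theta)|^2$ is harmonic and nonnegative in the upper half-plane. At $i\eta$ it is at most ${\rm tr}(\Theta^*\Theta-2\,{\rm Im}\,\Theta)\le6$. On the real axis it is at least $\log(1+\|\Theta\|_2^2)$. Poisson's inequality gives

$$
\frac1K\int_{-K}^K\log\big(1+\|\Theta(\zeta)\|_2^2\big)\,d\zeta\le12\pi M . \tag{17}
$$

So for all but an arbitrarily small fraction of $y\in[\gamma-K,\gamma+K]$, we have $\|T(y)-\gamma\|_2=O(K)$. For these $y$, $n^{-1}{\rm tr}\,T(y)=\gamma+O(\sqrt K)$.

*Step 3: the choice of energies.* The map $b(y)=y-n^{-1}{\rm tr}\,T(y)$ has the form $y+{\rm const}+\sum_kr_k/(t_k-y)$, with $r_k\ge0$. By Boole's theorem it preserves Lebesgue measure. (If $n=0$, put $b(y)=y$.)

Choose $y_*$ uniformly in $b^{-1}([-K/2,K/2])$, and put $x_*=b(y_*)$. Then $x_*$ is uniform and independent of $(H_1,E)$. By Step 2, this preimage, which has measure $K$, contains all but $o(K)$ of $\gamma+[-K/2,K/2]$. So, given $(H_1,E)$, the variable $y_*-\gamma$ is asymptotically uniform in total variation. By (17), the traceless matrix
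$$X=T(y_*)-n^{-1}{\rm tr}\,T(y_*)$$
has $\|X\|_2/n$ tight.

Put $E_*=E+x_*/N$ and $E'=E+y_*/N$. The energy $E_*$ is independent of $H_1$, and its law is within $o(1)$ of that of $E$ in total variation. Moreover $E'$ is admissible relative to $E_*$, because the window contains $[x_*-K/2,x_*+K/2]$. It therefore suffices to prove (b) for the pair $(E_*,E')$.

*Step 4: freezing the energy.* Let $\mathcal R=(\hat H_2-y_*)^{-1}$. By construction, $P\mathcal RP=(h-x_*+X)^{-1}$. We claim that

$$
\|\mathcal R-P\mathcal RP\|\to0\quad\text{in probability}. \tag{18}
$$

Apply Step 1 to the first levels above $E\pm0.6K/N$. It shows that the $y_k$ within $0.55K$ of $\gamma$ have labels in $W$, at distance at least $cK$ from its complement. By (8) and (15), the sum of $|P^\perp\chi_k|^2$ over these labels is tight.

Fix $R$. Since $y_*$ is asymptotically uniform on an interval of length $K$, the part of that sum with $|y_k-y_*|\le R$ tends to zero. For the same reason, the number of these levels and $\max_k|y_k-y_*|^{-1}$ are tight. Hence $\|P^\perp\mathcal R\|\le1/R+o(1)$, which proves (18).

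By Weyl's inequality, $\hat H_2-y_*$ and $h-x_*+X$ have asymptotically the same eigenvalues in bounded sets. Their resolvents at a fixed nonreal point also agree asymptotically in norm.

*Step 5: conclusion.* Condition on $(\mathcal O_K,y_*)$. This fixes $X$, $x_*$ and $\rho_N$. By Lemma 5(i), we may take the eigenbasis of $h$ to be Haar distributed and independent of its eigenvalues. By Lemma 5(ii), applied at $E_*$, the conditional law of the points $\rho_N(x_j-x_*)$ tends to that of $\xi$. The coupling with the sine process controls the distant points of the window. It gives (4), in probability, with
$$c=\log\frac{K-x_*}{K+x_*}\in[-\log3,\log3].$$

Apply Proposition 2 along subsequences, with $a$ given by the eigenvalues of $\rho_NX/n$. By (18), the conditional law of the pair is, in probability, at distance $o(1)$ from $\mathsf P_{\Phi_N}$, where

$$
\Phi_N(t)=\det\big(1+(c+\pi t)\rho_NX/n\big). \tag{19}
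$$

These functions are tight in the Laguerre–Pólya class. So every limit is a mixture of the $\mathsf P_\Phi$.

Let $j$ be the label of the first level above $E_*$. By (5) and (18), most of the mass of $\nu_j$ lies within a tight distance of $y_*$. By (8), most of it lies on labels within a tight distance of $j$. The gaps near $y_*$ are tight, so $y_j-y_*$ is tight, as asserted.

Finally, suppose trivial functions carry positive mass in a limit. Since ${\rm tr}\,a=0$, this means $\Psi=1$ with positive probability. By Proposition 2 and (18), $\nu_j$ then approaches a point mass. The limiting spectrum is simple, so $\max_k|\langle\psi_j,\chi_k\rangle|\to1$. If $\liminf\|A\|_2>0$, this contradicts Lemma 6(ii). ∎

**Proof of (c).** Now $\|A^2\|_2\to0$. Apply (7) to $A^2$. In any fixed window around $E_*$, the off-diagonal entries of $NA^2$ tend to zero. By Lemma 5(i), as in Step 1, the compression of $NA^2$ to the window is asymptotically scalar. Also $N|A\psi_j|^2$ is tight for a typical label. So the maximum of $N|w_j|^2$ over the $p$ levels nearest to $E_*$ is tight as $N\to\infty$, *uniformly in $p$*.

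Use (9) at $z=y_*+i\eta$, with $m=\lfloor\rho_0\eta/2\rfloor$, together with the last assertion of Lemma 4. With probability tending to one as $N\to\infty$ and then $\eta\to\infty$, these $p$ levels all satisfy
$${\rm Im}\,\Sigma_j(y_*+i\eta)\le CN|w_j|^2 .$$

On the other hand, let $a_1$ be the entry of $a$ of largest modulus. By (5) and (18), in the same limit,
$$\rho_N\,{\rm Im}\,\Sigma_j(y_*+i\eta)\ge\frac{\pi a_1^2}{|1+(c+i\pi)a_1|^2}\;n|U_{j1}|^2-o(1).$$
The variables $n|U_{j1}|^2$ become independent standard exponentials, independent of $a_1$. Their maximum grows like $\log p$. The two bounds are compatible for all $p$ only if $a_1\to0$ in probability. Then every limit of (19) is free of zeros. ∎

Several special cases are worth recording.

Case (A): extended perturbations. For $\Phi=e^{-ut^2}$, the connected correlation between the two spectra at distance $r$ is
$$-\mathcal K_{12}\mathcal K_{21}=\int_1^\infty e^{-uk^2}\cos\pi kr\,dk\int_0^1e^{uk^2}\cos\pi kr\,dk .$$
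This is the function predicted in [2]. When $u$ or $r$ is large, its leading non-oscillating part is
$$\frac{4u^2-\pi^2r^2}{2(4u^2+\pi^2r^2)^2}.$$
After rescaling $u$, this is the short-distance form of (1). Part (c) thus realizes the correspondence with a time-dependent problem that was noticed in [1].

Case (B): $H_{01}=0$ with GUE disorder, of semicircle density $\rho(E)$. At a fixed $E\in(-2,2)$, condition (4) holds with $c=-E/2\rho(E)$ [13]. If ${\rm tr}A$ and $\|A\|_2$ are bounded, Proposition 2 applies directly, with $n=N$. It recovers the formula of [4],
$$\Phi(t)=\lim\det\big(1+(\pi\rho(E)t-E/2)A\big).$$
Up to a constant factor, every Laguerre–Pólya function arises in this way. So the family in (b) cannot be reduced, and the hypothesis in (c) cannot be dropped.

Case (C): long distances. Here dependence on the distribution is to be expected [5], and (1) does fail in the trace class. Let $H_1=\varphi$ with $V(x)=x^4/4$. Its limiting spectrum $[-a_1,a_1]$ has second moment $a_1^2/3$. Let $H_2=\varphi+\sigma G$, with $G$ an independent GUE matrix. Formula (1) predicts
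$${\rm Cov}({\rm tr}H_1,{\rm tr}H_2^3)\,/\,{\rm Cov}({\rm tr}H_1,{\rm tr}H_2)\to3a_2^2/4 .$$
Averaging over $G$ and using the one-matrix covariance [22] gives $3a_1^2/4+3\sigma^2$ instead. So (1) requires $a_2^2=a_1^2+4\sigma^2$. But free convolution gives $a_2^2=4a_1^2/3+4\sigma^2+o(1)$ as $\sigma\to\infty$.

It remains to see which distributions satisfy (H). In the trace class, $F(H)={\rm tr}V(H-H_{01})$ has Hessian bounded by $\sup|V''|$. Any $C^2$ potential of at least quadratic growth confines the eigenvalues to a bounded interval with high probability. Modifying it outside a large interval makes $V''$ bounded and changes the law by $o(1)$ in total variation. So the theorem holds for all such potentials, with any number of cuts.

In the Wigner class, let the real coordinates of $\sqrt N\varphi$ be independent and centred, with a common density $e^{-v}$, bounded $v''$ and finite fourth moment. Then $\nabla F$ is again a centred Wigner matrix with finite fourth moment, and (H) holds.

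The matrices $H_{0a}$ may also be random, and coupled to each other as in [1]. They may even interact with $\varphi$, provided (H) holds conditionally on them with a fixed $L$. One includes them in $\mathcal O_K$ and asks that the conditions on $A$ hold with probability tending to one. The proofs are unchanged.

In conclusion, under (H) the local correlation between two Hamiltonians with common disorder is governed by the size of their difference. It disappears exactly when ${\rm tr}A^2$ diverges. Otherwise it is described by a random Laguerre–Pólya function, which reduces to a shift and the single parameter $u$ when $\|A\|\to0$. We have not treated real symmetric matrices, the statistics at a fixed energy, or the value of $\Phi$ for general $H_{01}$.
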